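\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,esint}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\A}{\mathcal{A}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{The relational matrix field theory on a Wigner background:\\
{\Large An exact tricritical line at large $N$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The relational background field method turns a Hermitian matrix model into a non-local field theory of infrared dimension three. Truncated flow equations predict for this theory a Wilson--Fisher fixed point, with one relevant direction and no anomalous dimension. We study the convergent matrix integral itself, on a Wigner background, taking $N\to\infty$ before the infrared limit. For every confining even polynomial interaction, we prove that the renormalized mass can vanish only if the renormalized quartic coupling also vanishes and the renormalized sextic coupling $g_R$ lies in $[0,2]$. At a massless point with $0<g_R<2$, the two-point function has an explicit scaling limit which depends only on $g_R$. Its anomalous dimension solves $\sin(\pi\eta)(1+\sin(\pi\eta))=g_R$. Hence there is no critical hypersurface with $\eta=0$. For the sextic theory we show that the critical set is exactly one curve, parametrized by the bare coupling $0<u_6\le2$. For $u_6<2$ we obtain its two relevant exponents: $\theta_1=1$, for a positive shift of the mass, and $\theta_2=\frac32-\frac1{1+2\eta}$.
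\end{abstract}

{\small\tableofcontents}

\section{Introduction, motivation and related works}

\paragraph{General background.}
The free propagator of a unitarily invariant matrix model is flat, so it does not say which modes should be integrated out first. Lahoche and Ousmane Samary \cite{LS} obtain an ordering by splitting off an intermediate matrix field and freezing its spectrum. The distances $p_i\ge0$ from its eigenvalues to the lower edge serve as momenta. With $P=\mathrm{diag}(p_1,\dots,p_N)$, their theory space consists of the measures
\begin{equation}\label{model}
\frac1{Z_N}\,e^{-N\Tr(PM^2+V(M^2))}\,\dd M,\qquad
V(y)=\frac m2\,y+\sum_{n=2}^{n_0}\frac{u_{2n}}{2n}\,y^n,
\end{equation}
on Hermitian $N\times N$ matrices. We assume $n_0\ge2$ and $u_{2n_0}>0$. The other couplings are arbitrary real numbers.

Throughout, the $p_i$ are uniformly bounded and their empirical law tends to the Wigner law
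\begin{equation}\label{wigner}
\rho(p)=\frac1{2\pi}\sqrt{p(4-p)},\qquad 0\le p\le4 .
\end{equation}
This is the background of the quenched model \cite{LS24}, and the one used to evaluate the Ward identities in \cite{LS}. The two-point function is
\[
G_N(p_i,p_j)=N\,\mathbb E|M_{ij}|^2 .
\]
In the free theory it equals $(m+p_i+p_j)^{-1}$. Since $\rho(p)\sim\sqrt p/\pi$, the power counting at small $p$ is three-dimensional: $m$ and $u_4$ are relevant, and $u_6$ is marginal.

\paragraph{Renormalization group approach and open issues.}
The purpose of the construction is to find interacting continuum limits. The question is therefore for which $V$ the theory is massless, and how it then behaves as $p\to0$. The answer proposed in \cite{LS} comes from a vertex expansion constrained by Ward identities. It is a fixed point of Wilson--Fisher type, with $\eta=0$ and a single relevant exponent $\theta=1/2$. The convergence of the derivative expansion and the dependence on the regulator are left open there.

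We use neither a truncation nor a regulator. By a fixed point we mean a scale-invariant limit of the $N=\infty$ two-point function. Interacting fixed points do exist. They form a line, they are tricritical, and their anomalous dimension is not zero.

\paragraph{Main results.}
Let $\nu$ be the limiting spectral law of $M^2$ and let $y_*=\max\supp\nu$. The infrared behaviour turns out to be governed by the Taylor coefficients of $V$ at $y_*$. We call
\begin{equation}
m_R=2V'(y_*),\qquad u_R=2V''(y_*),\qquad g_R=V'''(y_*)
\end{equation}
the renormalized mass, quartic coupling and sextic coupling. The same expressions at $y=0$ give $m,u_4,u_6$. The potential is called \emph{critical} if $m_R=0$.

\begin{theorem}\label{thm1}
For every $V$ as in \eqref{model}, the spectral law of $M^2$ converges in probability to a compactly supported law $\nu$. The measure $N^{-2}\sum_{i,j}G_N(p_i,p_j)\delta_{(p_i,p_j)}$ converges weakly to $G(p,p')\rho(p)\rho(p')\dd p\,\dd p'$, where $G$ is continuous on $(0,4)^2$. One has $m_R\ge0$. If $m_R>0$, then $G$ has a finite limit $\chi=G(0,0)$ at the origin.
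\end{theorem}

For $0<\eta<\frac12$ put $\phi=\frac\pi4(1+2\eta)$ and
\begin{align}
t(p,s)&=\frac1{p\,|\sqrt p\,e^{i\phi}-s|}
\exp\left(\frac1\pi\fint_0^\infty\Big[\frac{\arg(\sqrt r\,e^{i\phi}-s)}{p-r}+\frac{\phi\,\mathbf 1_{r>1}}r\Big]\dd r\right),\label{tdef}\\
\mathcal G_\eta(p,p')&=\int_0^\infty t(p,s)\,t(p',s)\,s^2\,\dd s ,
\end{align}
where $\fint$ is a principal value. The function $\mathcal G_\eta$ is homogeneous of degree $\eta-1$.

\begin{theorem}\label{thm2}
Let $V$ be critical, of any degree. Then $u_R=0$ and $0\le g_R\le2$. If $0<g_R<2$, define $\eta\in(0,\frac12)$ by
\begin{equation}\label{eta}
\boxed{\ \sin(\pi\eta)\,\big(1+\sin(\pi\eta)\big)=g_R\,.\ }
\end{equation}
Then, as $k\downarrow0$ with $p,p'>0$ fixed,
\begin{equation}\label{scaling}
G(k,k)=k^{-1+\eta+o(1)},\qquad
\frac{G(kp,kp')}{G(k,k)}\longrightarrow\frac{\mathcal G_\eta(p,p')}{\mathcal G_\eta(1,1)} .
\end{equation}
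\end{theorem}

\begin{corollary}
If $u_{2n}\ge0$ for all $n\ge2$, no value of $m$ is critical. Among the potentials of any fixed degree, the critical ones that do not satisfy \eqref{scaling} with some $\eta>0$ lie in a semialgebraic set of codimension at least two.
\end{corollary}

Indeed, in the first case $V''>0$ on $(0,\infty)$. In the second, the three conditions $V'(y)=V''(y)=0$ and $V'''(y)\in\{0,2\}$ must hold at one point $y$. A fixed point with $\eta=0$ and one relevant direction would attract a hypersurface of couplings. No such hypersurface exists in the family \eqref{model}.

The third theorem shows that every fixed point in Theorem~\ref{thm2} is attained, and determines the whole critical set of the renormalizable theory. For $n_0=3$ we have $g_R=u_6$, and we trade $(m,u_4)$ for $(y_0,\mu)$ by writing
\begin{equation}\label{sextic}
V'(y)=\frac{u_6}2\,(y-y_0)^2+\mu,\qquad u_4=-2u_6y_0,\quad m=u_6y_0^2+2\mu .
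\end{equation}

\begin{theorem}\label{thm3}
Consider the sextic theory \eqref{sextic}.
\begin{enumerate}
\item If $u_6>2$, there is no critical point. If $0<u_6\le2$, there is exactly one. It has $\mu=0$ and $y_0=y_c(u_6)>0$.
\item Fix $0<u_6<2$ and let $\eta$ be given by \eqref{eta}. If $y_0=y_c$ and $\mu\downarrow0$, then $m_R\asymp\mu$. If $\mu=0$ and $y_0\to y_c$ from either side, then $m_R=|y_0-y_c|^{1/\theta_2+o(1)}$. The two exponents are
\begin{equation}\label{thetas}
\boxed{\ \theta_1=1,\qquad\theta_2=\frac32-\frac1{1+2\eta}\,.\ }
\end{equation}
Along both paths, $\chi=m_R^{-1+\eta+o(1)}$.
\end{enumerate}
\end{theorem}

\paragraph{Related works.}
For quartic interactions, \eqref{model} is the Grosse--Wulkenhaar, or quartic Kontsevich, model. Its Ward identities \cite{DGMR} give a closed planar equation, which was reduced to an equation for an angle function in \cite{GW} and solved in \cite{PW,GHW1}. Recent developments include \cite{HLW,Curv}. The closest precedent for \eqref{eta} is the exponent $\arcsin(\pi u_4)/\pi$ found in \cite{GHW2}, where the dimension is four and the quartic coupling is marginal. In our setting the marginal coupling is the sextic one, and the critical sextic potentials are not convex.

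The three-dimensional $O(N)$ vector model has a tricritical line at $N=\infty$, ending at the Bardeen--Moshe--Bander point \cite{BMB}. Our end point $u_6=2$ is its matrix counterpart. The vector model, however, has $\eta=0$ along the line, and it does have a Wilson--Fisher point with $\theta=1/2$. See \cite{LSR} for its relational version.

We use the existence of the large $N$ limit of the Harish-Chandra--Itzykson--Zuber (HCIZ) integral \cite{GZ}, but not its hydrodynamic formula \cite{Mat,Gui}. Other borrowed tools are credited where they appear.

\paragraph{Outline.}
Section~\ref{secN} reduces the large $N$ limit to a free boundary problem in the spectral plane of $M^2$ and proves Theorem~\ref{thm1}. In Section~\ref{secIR} criticality appears as a corner of the free boundary. Computing its angle proves Theorem~\ref{thm2}. Section~\ref{secSextic} proves Theorem~\ref{thm3} by a comparison principle, and Section~\ref{secConc} lists what remains open. Appendices~\ref{appW} and~\ref{appE} contain the random matrix arguments.

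\section{Relational background and the large $N$ limit}\label{secN}

We write $Y=M^2$, $\tr=N^{-1}\Tr$, and $g_\alpha(z)=\int\alpha(\dd x)/(z-x)$ for a measure $\alpha$. A measure and its density have the same name.

\subsection{Eigenvectors and eigenvalues}

The first proposition describes the eigenvectors of $M$ when its eigenvalues are given.

\begin{proposition}\label{propW}
Let $\nu$ be an atomless, compactly supported law on $[0,\infty)$. Let $M$ have prescribed eigenvalues, such that the spectral law of $Y$ tends to $\nu$ in moments, and let its eigenvectors have density proportional to $e^{-N\Tr PY}$ with respect to Haar measure. There is a bounded non-increasing function $W$ on $(0,4)$, depending only on $\nu$, with the following properties. Put
\begin{gather*}
X(p)=W(p)-\frac{p-2}2,\qquad
\vartheta(p,y)=\arg\big(y-X(p)+i\pi\rho(p)\big)\in(0,\pi),\\
\A_\nu(y)=\frac1\pi\int_0^4\vartheta(p,y)\,\dd p\qquad(y\in\R).
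\end{gather*}
Below, $f,g,b$ are polynomials and limits are in probability.
\begin{enumerate}
\item For $\nu$-almost every $y$ there is a law $\varpi_y$ on $[0,4]$, of mean $\A_\nu(y)$, such that
\begin{equation}\label{overlap}
g_{\varpi_y}(x)=\frac1x\exp\left(\frac1\pi\int_0^4\frac{\vartheta(p,y)}{x-p}\,\dd p\right),
\end{equation}
and $\tr f(P)b(Y)\to\int\varpi_y(f)\,b(y)\,\nu(\dd y)$.
\item $g_\nu(y)=\A_\nu(y)$ for all large positive $y$.
\item If the spectral law of $M$ has a symmetric limit, then
\[
\tr f(P)Mg(P)M\to\int y\,\varpi_y(f)\,\varpi_y(g)\,\nu(\dd y).
\]
\item If $\nu_j\to\nu$ weakly, with uniformly bounded supports, then $\A_{\nu_j}\to\A_\nu$ uniformly on $\R$.
\end{enumerate}
\end{proposition}

Call such a law $\nu$ a \emph{solution} if, for some constant $c$, the effective potential
\begin{equation}\label{Udef}
U(y)=V(y)+\int_0^y\A_\nu-\int\log|y-y'|\,\nu(\dd y')-c
\end{equation}
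is continuous and non-negative on $[0,\infty)$ and vanishes on $\supp\nu$.

\begin{proposition}\label{propE}
Under \eqref{model}, each $\mathbb E\tr Y^k$ is bounded in $N$. The spectral law of $M$ concentrates on a non-empty compact set of symmetric laws. Their images under $x\mapsto x^2$ are solutions, with supports bounded locally uniformly in $V$.
\end{proposition}

These two propositions are proved in the appendices.

\subsection{The spectral domain}

Fix a solution $\nu$ and write $\A=\A_\nu$. Since $X(p)+p/2$ is non-increasing, its generalized inverse $\mathsf p(x)=|\{p:X(p)>x\}|$ is $2$-Lipschitz. It equals $4$ for $x\le y_-:=X(4^-)$ and $0$ for $x\ge y_+:=X(0^+)$. Define the Jordan domains
\[
\Omega=\{x+iv:\ y_-<x<y_+,\ |v|<\pi\rho(\mathsf p(x))\},\qquad\Omega^+=\Omega\cap\C_+ .
\]
Let $\mathfrak m$ be the probability measure on $\Omega$ with density $|\mathsf p'(x)|/2\pi$. For real $y\neq X(p)$,
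\[
\frac{\vartheta(p,y)}\pi=\mathbf 1_{y<X(p)}+\frac1{2\pi}\int_{-\pi\rho(p)}^{\pi\rho(p)}\frac{\dd v}{y-X(p)-iv}.
\]
Integration over $p$ gives $\A(y)=\mathsf p(\Re y)+g_{\mathfrak m}(y)$, and we use this formula to extend $\A$ to $\C$. The extension is log-Lipschitz, because $\mathfrak m$ has a bounded density. It is holomorphic in $\Omega$, where $\bar\partial\A=\mathsf p'/2+\pi\mathfrak m=0$. Set
\begin{equation}
E(y)=\A(y)-g_\nu(y),\qquad \omega(y)=E(y)+V'(y).
\end{equation}
By a \emph{gap} we mean a bounded component of $\R\setminus\supp\nu$.

\begin{lemma}\label{lemE}
\begin{enumerate}
\item $\supp\nu\subset[y_-,y_+]$. The function $E$ is holomorphic in $\Omega\setminus\supp\nu$. It extends continuously from $\C_+$ to $\overline{\C_+}\setminus\{0\}$, is $O(|y|^{-1/2})$ at $0$, and equals $\mathsf p(\Re y)$ outside $\Omega$.
\item On $(0,\infty)$ one has $\omega=U'+i\pi\nu$, and $U'=0$ on $\supp\nu$. In particular $E=-V'$ at $y_*$ and at the ends of each gap.
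\item $\Im E>0$ in $\Omega^+$. On $(y_-,y_+)\setminus\supp\nu$ one has $E'>0$, and
\begin{equation}\label{hopf}
\big(\sqrt{-E}\,\big)'<-1\qquad\text{wherever }E<0 .
\end{equation}
\item $X$ is real analytic on $(0,4)$. If $y_*<y_+$, it is also analytic at $0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Proposition~\ref{propW}(2) and analytic continuation, $g_\nu=g_{\mathfrak m}$ on $\C_\pm\setminus\overline\Omega$. This gives the inclusion of the support and the value of $E$ outside $\Omega$.

For the boundary values we use the quadratic equation of \cite{DKM}. Put $f=V'+\A$. By \eqref{Udef}, $\nu$ is an equilibrium measure on $[0,\infty)$ in a $C^1$ field. Its stationarity under the vector field $y'\mapsto y'/(y-y')$ reads $y\,g_\nu(y)^2=2\int y'f(y')\,\nu(\dd y')/(y-y')$. Equivalently,
\[
y\,\omega(y)^2=y f(y)^2-2\int\frac{yf(y)-y'f(y')}{y-y'}\,\nu(\dd y').
\]
The right side is locally bounded, since $f$ is locally log-Lipschitz and the logarithmic potential of $\nu$ is locally bounded. So $\nu$ has a density $O(y^{-1/2})$. The right side is then continuous on $\C$, and it is real on $\R$. Hence $\omega$ is continuous up to $\R\setminus\{0\}$, and $\Re\omega=0$ wherever $\Im\omega=\pi\nu$ is positive. This proves (1) and (2).

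The harmonic function $\Im E$ has non-negative lower limits on $\partial\Omega^+$, and $E$ is not constant. So $\Im E>0$, and Hopf's lemma gives $E'>0$ off the support. The harmonic function $\Re\sqrt E-\Im y$ also has non-negative lower limits on $\partial\Omega^+$. On the upper arc it equals $\sqrt p-\pi\rho(p)>0$. It vanishes at real points where $E<0$. There Hopf's lemma and the Cauchy--Riemann equations give \eqref{hopf}.

For (4), map $\Omega^+$ conformally onto a half-plane. Since $E$ is real on the upper arc and $\Im E>0$ inside, Schwarz reflection shows that $E$ is a local coordinate at each point of that arc. In this coordinate $y-i\sqrt{E(1-E/4)}$ is real on the boundary, so it is analytic across it. Its boundary value at $E=p$ is $X(p)$. If $y_*<y_+$, then $\sqrt{-E}$ has positive real part in $\Omega$ near $y_+$ and is imaginary on $\partial\Omega$. The same argument with this coordinate shows that $X$ is an even analytic function of $\sqrt p$.
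\end{proof}

The two boundary conditions that drive everything below are thus
\begin{equation}\label{bc}
\boxed{\ E\in\R,\ \ \Im y=\pi\rho(E)\ \text{ on the upper arc},\qquad \Re E=-V'(y)\ \text{ on }\supp\nu\setminus\{0\}.\ }
\end{equation}

\subsection{Height function and uniqueness}

We turn \eqref{bc} into a double obstacle problem. For $0\le v\le1$ let
\[
F_R(v)=\int_0^v\big(2-2\sqrt{1-w^2}\big)\dd w,\qquad F_L(v)=-\pi+\int_0^v\big(2+2\sqrt{1-w^2}\big)\dd w .
\]
Then $F_R$ is convex, $F_L$ is concave, and $F_L(1)=F_R(1)$. Their derivatives are the two roots $p$ of $\pi\rho(p)=v$.

Define $h(x+iv)$ on the strip $0\le v\le1$ as follows. In $\overline{\Omega^+}$ let $h=\Im\int_{y_+}^yE$. To the right of $\Omega^+$ let $h=F_R(v)$, and to its left let $h=F_L(v)$. In $\Omega^+$ we have $\nabla h=(\Im E,\Re E)$. By \eqref{bc}, $h$ is continuous, and it is $C^1$ away from $0$. On the real axis,
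\begin{equation}\label{hbottom}
h(x)=-\pi\,\nu((x,\infty)),\qquad\partial_vh(x)=U'(x)-V'(x)\quad(x>0).
\end{equation}
Since $\partial_xh>0$ in $\Omega^+$, we have $F_L<h<F_R$ there. Consequently
\[
\Delta h=F_R''\,\mathbf 1_{h=F_R}+F_L''\,\mathbf 1_{h=F_L}\qquad(0<v<1),
\]
and the right side is a non-decreasing function of $h$. For any two height functions, even with different potentials and after horizontal translations, we obtain
\begin{equation}\label{mono}
(h_1-h_2)\,\Delta(h_1-h_2)\ge0 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm1}]
Let $\nu_1,\nu_2$ be solutions for the same $V$. The function $D=h_1-h_2$ has bounded support, and vanishes for $v=1$ and on $(-\infty,0]$. Green's formula, \eqref{mono} and \eqref{hbottom} give
\[
\iint|\nabla D|^2\le-\int_0^\infty D\,(U_1-U_2)'\,\dd x=\pi\int(U_1-U_2)\,\dd(\nu_1-\nu_2)\le0 .
\]
The singularity at $0$ is integrable by Lemma~\ref{lemE}(1). So the solution is unique.

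By Proposition~\ref{propE}, the spectral law of $M$ converges in probability, with all its moments, to the symmetric lift of $\nu$. We apply Proposition~\ref{propW} conditionally on the eigenvalues. By \eqref{overlap} and Lemma~\ref{lemE}(4), $\varpi_y$ has on $(0,4)$ the density $T(p,y)\rho(p)$, where
\begin{equation}\label{T}
T(p,y)=\frac{\exp\Big(\frac1\pi\fint_0^4\frac{\vartheta(r,y)}{p-r}\dd r\Big)}{p\,|y-X(p)+i\pi\rho(p)|}
=\frac{\exp\Big(\frac1\pi\fint_0^4\frac{\pi-\vartheta(r,y)}{r-p}\dd r\Big)}{(4-p)\,|y-X(p)+i\pi\rho(p)|}.
\end{equation}
For almost every $y$ there is no atom at $0$ or $4$, because $\int\varpi_y\,\nu(\dd y)=\rho$. Proposition~\ref{propW}(3) and the moment bounds now give the convergence of $G_N$, with
\begin{equation}\label{G}
\boxed{\ G(p,p')=\int y\,T(p,y)\,T(p',y)\,\nu(\dd y).\ }
\end{equation}

Finally, $E$ increases on $[y_*,y_+]$ from $-m_R/2$ to $0$. So $m_R\ge0$, with equality exactly when $y_*=y_+$. Suppose $y_*<y_+$. Then $\pi-\vartheta(r,y)$ vanishes at $r=0$ and is H\"older continuous near $r=0$, uniformly for $y\in\supp\nu$. By the second form in \eqref{T}, $T(p,y)$ has a finite limit as $p\downarrow0$, uniformly on $\supp\nu$.
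\end{proof}

\section{The deep infrared}\label{secIR}

At a critical point the two conditions \eqref{bc} meet at $y_+$. For the ratio $(y-y_+)/\sqrt E$, the first describes asymptotically a half-line and the second an arc of a lemniscate. We show that the ratio converges to their intersection. The argument is of the same type as Lindel\"of's theorem on limits of bounded analytic functions.

\subsection{Rescaling at the tip}

Consider a sequence of solutions, whose potentials may vary, and numbers $r_j\downarrow0$. Let $S=\{0<\Im\zeta<1\}$, with lower boundary $\partial_0$ and upper boundary $\partial_1$. Let $y_j:S\to\Omega^+$ be the conformal map which sends $-\infty,+\infty,i$ to $y_+,y_-,y_+-r_j$. It maps $\partial_0$ to the upper arc and $\partial_1$ to the real segment. Put
\[
\hat y_j=\frac{y_j-y_+}{r_j},\qquad \hat E_j=\frac{E(y_j)}{r_j^2},\qquad Z_j=\frac{\hat y_j}{\sqrt{\hat E_j}} .
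\]
The numerator of $Z_j$ lies in the second quadrant and its denominator in the first. So $Z_j$ takes values in $\C_+$.

The function $\log\hat y_j$ has bounded imaginary part, equal to $\pi$ on $\partial_1$, and $\hat y_j(i)=-1$. By reflection, $(\log\hat y_j)$ is locally bounded on the doubled strip $0<\Im\zeta<2$. In particular
\begin{equation}\label{comparable}
y_+-y_j\asymp r_j\quad\text{on compact subsets of }\partial_1 .
\end{equation}
On the doubled strip, $-\Re\hat y_j$ is positive and harmonic, and equals $1$ at $i$. Its boundary values increase along $\partial_0$, so they are locally bounded there. Since $E(y_j)\le-2r_j\Re\hat y_j$ on $\partial_0$, we get $E(y_j)\to0$ locally uniformly on $\partial_0$. By \eqref{bc}, $Z_j$ therefore approaches the half-line
\[
L=\{i-s:\ 0\le s\le\infty\}
\]
on $\partial_0$. Here and below, ``approaches'' means that the spherical distance tends to zero locally uniformly.

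At a point of $\partial_1$ with $y_j\in\supp\nu\setminus\{0\}$, the second condition in \eqref{bc} gives
\begin{equation}\label{bottom}
\Re Z_j^{-2}=-\frac{V'(y_j)}{(y_j-y_+)^2},\qquad\frac\pi2\le\arg Z_j\le\pi .
\end{equation}
For $\lambda>0$, let $\Gamma_\lambda$ be the closure of $\{Z:\Re Z^{-2}=-\lambda,\ \frac\pi2\le\arg Z\le\pi\}$. This is an arc from $0$ to $i/\sqrt\lambda$ along which $\Im Z$ strictly increases. If $\lambda<1$, it meets $L$ at exactly one point $i-\cot\phi$, where
\begin{equation}\label{phi}
\lambda=-\sin^2\phi\,\cos2\phi,\qquad\frac\pi4<\phi<\frac\pi2 .
\end{equation}
With $g_R=2\lambda$ and $\phi=\frac\pi4(1+2\eta)$, this is equation \eqref{eta}.

\begin{lemma}\label{lemB}
Suppose that $Z_j$ approaches a compact set $\mathcal K$ on $\partial_1$.
\begin{enumerate}
\item The case $\mathcal K=\{0\}$ is impossible.
\item Suppose either that $\mathcal K=\Gamma_\lambda$ with $0<\lambda<1$ and $\phi$ is given by \eqref{phi}, or that $\mathcal K=\Gamma_\lambda\cup[0,i]$ with $\lambda\ge1$ and $\phi=\pi/2$. Then, locally uniformly on $S\cup\partial_0$ and with all derivatives,
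\begin{equation}\label{blow}
\hat y_j\to-e^{\phi(\zeta-i)},\qquad\hat E_j\to\sin^2\phi\;e^{2\phi\zeta}.
\end{equation}
\item Suppose moreover that each compact subset of $\partial_1$ is eventually mapped into $\supp\nu$, and that $V'(y_j)/r_j^2$ is locally bounded on $S\cup\partial_1$. Then \eqref{blow} also holds on $\partial_1$. With $c_\phi=\pi^{-1}\sin^2\phi\,\sin2\phi$,
\begin{equation}\label{edge}
r_j^{-2}\,\nu(y_+-r_j)\to c_\phi,\qquad r_j^{-3}\,\nu((y_+-r_j,\infty))\to c_\phi/3 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $\overline{\C_+}\cup\{\infty\}$ with the closed unit disc, and let $Z$ be a subsequential limit of $Z_j$ in $S$. For each polynomial $\Pi$, the functions $|\Pi(Z_j)|$ are subharmonic and uniformly bounded. Hence
\[
|\Pi(Z(\zeta))|\le(1-\Im\zeta)\max_L|\Pi|+\Im\zeta\,\max_{\mathcal K}|\Pi| .
\]
So $Z$ takes values in the polynomial hull of $L\cup\mathcal K$, which is this set with its holes filled. Its cluster values on $\partial_0$ lie in $L$, and those on $\partial_1$ lie in the hull $\hat{\mathcal K}$.

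If $\mathcal K=\{0\}$, or $\mathcal K=\Gamma_\lambda$ with $\lambda<1$, then $L\cup\mathcal K$ has no holes and no interior. So $Z$ is a constant belonging to $L\cap\mathcal K$. This proves (1). In the remaining case, $\hat{\mathcal K}\cap L=\{i\}$ and the interior of the hull of $L\cup\mathcal K$ lies in $\hat{\mathcal K}$. A non-constant $Z$ would take values in $\hat{\mathcal K}$, so it would equal $i$ on all of $\partial_0$, which is impossible. Thus $Z\equiv i-\cot\phi$ in both cases of (2).

Pass to a subsequence along which $\log\hat y_j$ converges. Then $\log\hat E_j$ converges in $S$. It is real on $\partial_0$ and has bounded imaginary part, so by reflection it converges near $\partial_0$. Next,
\[
\hat y_j-i\sqrt{\hat E_j\big(1-r_j^2\hat E_j/4\big)}
\]
is real on $\partial_0$, and its real part is locally bounded above. Reflection preserves this bound, so by Montel's theorem it also converges near $\partial_0$. The limit of $\arg\hat y_j$ is a bounded harmonic function, equal to $\pi-\phi$ on $\partial_0$ and to $\pi$ on $\partial_1$. Together with $\hat y_j(i)=-1$, this identifies the limit as \eqref{blow}.

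In case (3), $-i\omega(y_j)/r_j^2$ is real on compact subsets of $\partial_1$. Its real part is locally bounded below, because $\Im E>0$. Reflection gives convergence near $\partial_1$, and hence the first limit in \eqref{edge}. For the second, insert \eqref{blow} and $F_R(v)\sim v^3/3$ in
\[
h(y_+-r_j)=F_R(\Im y_j(0))+\Im\int_0^iE(y_j)\,\dd y_j .\qedhere
\]
\end{proof}

\subsection{Which couplings can be critical}

We prove the first assertion of Theorem~\ref{thm2}. Let $V$ be fixed and critical, so that $y_*=y_+$. On $(y_*,\infty)$ we have $U'=V'$, with $U\ge0$ and $U(y_*)=0$. So the first non-zero derivative of $V'$ at $y_*$ is positive. Since $\nu$ has no atoms, every point slightly to the left of $y_*$ lies in the support, or in a gap with both ends close to $y_*$. By Lemma~\ref{lemE}, every gap $(y',y'')$ satisfies
\begin{equation}\label{gap}
V'(y')>V'(y''),\qquad\text{and}\qquad\sqrt{V'(y')}-\sqrt{V'(y'')}>y''-y'\quad\text{if }V'(y'')\ge0 .
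\end{equation}

\paragraph{The quartic coupling vanishes.}
Suppose $u_R>0$. Then $V'$ increases near $y_*$, so there is no gap near $y_*$. By \eqref{comparable}, the right side of the equation in \eqref{bottom} diverges. Thus $Z_j$ approaches $\{0\}$ on $\partial_1$, contrary to Lemma~\ref{lemB}(1). Hence $u_R=0$, and $\lambda:=g_R/2\ge0$.

\paragraph{The sextic coupling is at most $2$.}
Suppose $\lambda>1$. At points of the support, $Z_j$ approaches $\Gamma_\lambda$. At a point $y$ of a gap $(y',y'')$ near $y_*$, \eqref{hopf} gives
\[
\sqrt{-E(y)}\ge\sqrt{V'(y'')}+y''-y\ge(1-o(1))(y_*-y),
\]
so $Z_j$ approaches $[0,i]$ there. Thus \eqref{blow} holds with $\phi=\pi/2$, for every sequence $r_j\downarrow0$.

Along the middle line of $S$, as $y\to y_*$, we get $\omega(y)=(\lambda-1+o(1))(y-y_*)^2$, and $\dd\log(y-y_*)/\dd\zeta\to\pi/2$. Integrating from the tip gives
\[
r_j^{-3}\int_{y_*}^{y_j(\zeta)}\omega\ \longrightarrow\ -\frac{\lambda-1}3\,e^{3\pi(\zeta-i)/2}\qquad(\zeta\in S).
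\]
Since $\hat E_j$ maps $S$ into $\C_+$, Harnack's inequality gives $|\hat E_j|\le C/(1-\Im\zeta)$ locally near $\partial_1$. The boundary values on $\partial_1$ therefore converge as distributions. Their real parts are $U(y_j)/r_j^3\ge0$, while the limit is negative on $\partial_1$. This contradiction shows that $g_R\le2$.

\subsection{Anomalous dimension and scaling function}\label{secEta}

Let $0<\lambda<1$. Near $y_*$, the function $\sqrt{V'}$ has Lipschitz constant less than $1$. By \eqref{gap} there is no gap near $y_*$. So Lemma~\ref{lemB}(2) and (3) apply, with $\mathcal K=\Gamma_\lambda$, to every sequence $r_j\downarrow0$. Write
\[
a(p)=y_+-X(p),\qquad q=y_+-y .
\]
Evaluating \eqref{blow} at $\zeta=0$ and using \eqref{edge}, we find as $p,q\downarrow0$
\begin{equation}\label{asym}
a(p)\sim\cot\phi\,\sqrt p,\qquad a'(p)\sim\frac{\cot\phi}{2\sqrt p},\qquad\nu(y_*-q)\sim c_\phi\,q^2 .
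\end{equation}
So $\Omega$ has a corner of opening $2\phi$ at $y_*$.

The wave function renormalization is carried by
\[
\Xi(k)=\exp\left(-\frac1\pi\int_k^4\vartheta(r,y_+)\,\frac{\dd r}r\right).
\]
Since $\vartheta(r,y_+)\to\phi$ as $r\downarrow0$, we have $\Xi(k)=k^{\phi/\pi+o(1)}$.

We record some estimates that use only the bounds $r/2\le a(r)\le C\sqrt r$. These imply $\vartheta(r,y_+)\le\pi/2$ and $|a(r)+i\pi\rho(r)|\ge\sqrt r$. Hence, for $q>0$ and $k\le k'$,
\begin{equation}\label{est}
\pi-\vartheta(r,y)\le\frac{C\sqrt r}q,\qquad
|\vartheta(r,y)-\vartheta(r,y_+)|\le\frac{Cq}{\sqrt r},\qquad
1\le\frac{\Xi(k')}{\Xi(k)}\le\sqrt{\frac{k'}k}.
\end{equation}
For small $r$ we also have $|y-X(r)+i\pi\rho(r)|\asymp q+\sqrt r$, and by \eqref{asym}, $|r\partial_r\vartheta(r,y)|\le C$.

Fix $p>0$ and split the integral in \eqref{T} at $r=k+q^2$. Use the first bound of \eqref{est} below this point, the second above it, and the derivative bound for the principal value at $r=kp$. For small $k$ this gives
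\begin{equation}\label{dom}
T(kp,y)\le C\,\frac{\Xi(k+q^2)}{(k+q^2)^{3/2}}\quad(q\le1),\qquad T(kp,y)\le C\quad(q\ge1).
\end{equation}

Now set $q=\sqrt k\,s/\sin\phi$. The exponent in the first form of \eqref{T}, at the point $kp$, equals
\[
\log\Xi(k)+\frac1\pi\fint_0^{4/k}\Big[\frac{\vartheta(kr,y)}{p-r}+\frac{\vartheta(kr,y_+)\mathbf 1_{r>1}}r\Big]\dd r .
\]
By \eqref{asym}, $\vartheta(kr,y)\to\arg(\sqrt r\,e^{i\phi}-s)$ in $C^1_{\rm loc}(0,\infty)$. By \eqref{est}, the bracket is $O(r^{-3/2})$ for large $r$, uniformly in $k$. Therefore
\[
k^{3/2}\,\Xi(k)^{-1}\,T(kp,y)\longrightarrow\sin\phi\;t(p,s).
\]

Insert this in \eqref{G}. For $q$ below a small constant, \eqref{asym}, \eqref{est} and \eqref{dom} bound the rescaled integrand by $C\min(s^2,s^{-2})$. The other values of $q$ contribute $O(1)$. This is negligible, because $\Xi(k)^2k^{-3/2}\ge ck^{-1/2}$. Dominated convergence gives
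\[
G(kp,kp')\sim\frac{y_*\,c_\phi}{\sin\phi}\;\Xi(k)^2\,k^{-3/2}\;\mathcal G_\eta(p,p').
\]
Since $2\phi/\pi-3/2=\eta-1$, this completes the proof of Theorem~\ref{thm2}.\qed

\begin{remark}
Perturbation theory gives an independent check, which is not used in the proof. The massless tadpole is $\int\rho(p')\dd p'/(r+p')=1-\sqrt r+O(r)$. Inserting it in a second loop, at a sextic vertex, produces the self-energy term
\[
-u_6\int\frac{\rho(r)\sqrt r}{p+r}\,\dd r=\text{const}+\frac{u_6}\pi\,p\log\frac1p+O(p).
\]
So $\eta=u_6/\pi$ to first order, in agreement with \eqref{eta}. The logarithm comes from a non-analytic momentum dependence of the effective quartic vertex, which a truncation with constant vertices omits.
\end{remark}

\section{The sextic theory}\label{secSextic}

By Theorem~\ref{thm2}, a critical potential of the form \eqref{sextic} has $u_6\le2$, $\mu=0$ and $y_0=y_*$. Conversely, $\mu=0$ and $y_*=y_0$ imply $m_R=0$. We therefore assume from now on
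\[
V'(y)=\lambda(y-y_0)^2+\mu,\qquad0<\lambda\le1,\quad\mu\ge0,
\]
and we write $\ell=y_*-y_0$ and $\kappa=m_R/2=\lambda\ell^2+\mu$.

\subsection{A comparison principle}

\begin{lemma}\label{lemOne}
One has $\supp\nu=[0,y_*]$. On $(y_*,\infty)$, $U'>0$ except possibly at $y_0$. Moreover $y_+-y_*\le\sqrt\kappa$.
\end{lemma}

\begin{proof}
The function $\sqrt{V'}$ is $1$-Lipschitz, so \eqref{gap} excludes gaps. To the left of the support, $E\ge4$ by Lemma~\ref{lemE}. If the left end of the support were positive, $E$ would be continuous there and equal to $-V'\le0$. So that end is $0$. On $(y_*,y_+)$, \eqref{hopf} gives $\sqrt{-E(y)}<\sqrt\kappa-(y-y_*)\le\sqrt{V'(y)}$. Beyond $y_+$ we have $U'=V'$. The last two claims follow.
\end{proof}

We shall translate solutions horizontally, together with their potentials. The image of the point $0$ is called the \emph{wall}.

\begin{lemma}\label{lemC}
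Consider two translated solutions with walls $w_1\ge w_2$. If $\epsilon\ge0$ and $V_1'\le V_2'+\epsilon$ on $\supp\nu_2$, then $h_1\le h_2+\epsilon$.
\end{lemma}

\begin{proof}
Let $\epsilon'>\epsilon$, and suppose that $f=h_1-h_2-\epsilon'(1-v)$ is positive somewhere. The set $\{f>0\}$ is bounded and avoids $v=1$. By \eqref{mono}, $f$ is subharmonic on it. So the maximum is attained at a real point $x$. There $\nu_1((x,\infty))<\nu_2((x,\infty))$, which forces $x>w_1$ and $x\in\supp\nu_2$. By \eqref{hbottom} and Lemma~\ref{lemOne},
\[
\partial_vf(x)=U_1'(x)-V_1'(x)+V_2'(x)+\epsilon'>0,
\]
which is impossible at a maximum.
\end{proof}

\subsection{The critical line}

\paragraph{Existence.}
By Lemma~\ref{lemC}, $\nu$ depends continuously on $(y_0,\mu)$. So $y_*$ is lower semicontinuous. By Proposition~\ref{propW}(4), $U'$ depends continuously on the parameters as a distribution. If $y_*$ were not upper semicontinuous, $U'$ would vanish on an interval to the right of $y_*$, contrary to Lemma~\ref{lemOne}. Hence $y_*$ is continuous.

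Take $\mu=0$. At $y_0=0$ we have $\ell>0$. Suppose now that $y_*\ge y_0\ge2$. Average the identity $U(y_*)=U(y)$ over $y\in[0,1]$ and use $\A\ge0$. This gives
\[
\frac\lambda{12}(y_*-1)^3\le V(y_*)-V(1)\le\log y_*+C .
\]
So $\ell<0$ for large $y_0$, and $\ell$ vanishes at some $y_c>0$.

\paragraph{Uniqueness.}
Take two solutions with $\mu=0$ and different values of $y_0$. Translate each so that its $y_0$ is at the origin. The potentials then agree, and the walls satisfy $w_1>w_2$, say. By Lemma~\ref{lemC},
\begin{equation}\label{Ddef}
D=h_2-h_1\ge0,\qquad\ell_1\ge\ell_2 .
\end{equation}
Extend $D$ evenly in $v$. On the axis to the right of $w_1$ we have $\partial_vD=U_2'-U_1'$. This is zero on $(w_1,\ell_2)$ and non-negative on $(\ell_2,\ell_1)$. It is also non-negative beyond $\ell_1$, where $D=0$. With \eqref{mono}, this gives
\begin{equation}\label{Dprop}
\begin{gathered}
D\text{ is subharmonic in }\{x>w_1,\ |v|<1\},\\
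D\text{ is harmonic in }\Omega_1\cap\Omega_2\cap\{w_1<x<\ell_2\}.
\end{gathered}
\end{equation}

Let $\Sigma_\beta=\{y:|\arg(-y)|<\beta\}$ and $H_\beta(y)=\Re\big[(-y)^{\pi/2\beta}\big]$. The function $H_\beta$ is positive and harmonic in $\Sigma_\beta$, and vanishes on its sides.

Suppose that both solutions are critical. Lemma~\ref{lemB}(2) and (3) apply to both, with $\phi=\pi/2$ if $\lambda=1$. Since $\phi>\pi/4$, both domains contain $\overline{\Sigma_{\pi/4}}\setminus\{0\}$ near the origin. Since $D(w_1)>0$, the function $D$ is positive throughout the connected set on which \eqref{Dprop} makes it harmonic. Comparison with $H_{\pi/4}$ gives $D(-q)\ge cq^2$ for small $q$. But \eqref{edge} gives $D(-q)=O(q^3)$. This contradiction proves Theorem~\ref{thm3}(1).

\subsection{Critical exponents}

Fix $\lambda<1$. As $(y_0,\mu)\to(y_c,0)$, we have $\kappa\to0$ by the continuity of $y_*$. The next lemma shows that $\kappa$ is the momentum at which critical scaling stops.

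\begin{lemma}\label{lemN}
Let $\epsilon>0$. There is a constant $K$ such that, for $(y_0,\mu)$ near $(y_c,0)$ with $\mu\ge0$,
\begin{align*}
|a(p)/\sqrt p-\cot\phi|&\le\epsilon&&\text{for }K\kappa\le p\le1/K,\\
\nu((y_+-q,\infty))&\asymp q^3&&\text{for }K\sqrt\kappa\le q\le1/K .
\end{align*}
Moreover $y_+-y_*\asymp\sqrt\kappa$, and $a(p)\le C\sqrt p$ on $(0,4)$, uniformly in the parameters.
\end{lemma}

\begin{proof}
Consider any sequence of parameters tending to $(y_c,0)$. We apply Lemma~\ref{lemB} in three ranges of scales.

First let $\sqrt\kappa\ll r_j\ll1$. Since $|y_+-y_0|\le C\sqrt\kappa$ and $\mu\le\kappa$, \eqref{bottom} shows that $Z_j$ approaches $\Gamma_\lambda$ on $\partial_1$. Then \eqref{blow} and \eqref{edge} give the two displayed estimates.

Next, suppose that $y_+-y_*\ll\sqrt\kappa$, and choose $y_+-y_*\ll r_j\ll\sqrt\kappa$. Compact subsets of $\partial_1$ are mapped into the support, and there $\sqrt{V'(y_j)}\ge\sqrt\kappa-Cr_j$. So $Z_j$ approaches $\{0\}$, which is impossible. Hence $y_+-y_*\asymp\sqrt\kappa$.

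Finally let $r_j\ll y_+-y_*$. By \eqref{hopf}, $\sqrt{-E(y)}\ge y_+-y$ on $(y_*,y_+)$. So $Z_j$ approaches $[0,i]$, and \eqref{blow} holds with $\phi=\pi/2$. Hence $a(p)\le\sqrt p$ for $p\le c\kappa$. In the remaining ranges of $p$, the bound $a(p)\le C\sqrt p$ follows because $a$ is increasing and bounded.
\end{proof}

Below, the subscript $c$ refers to the critical solution, and $B$ is a small fixed disc centred at the translated origin.

\paragraph{The exponent $\theta_1$.}
Let $y_0=y_c$ and $\mu>0$, and translate $y_c$ to the origin. By Lemma~\ref{lemC}, $D=h-h_c$ satisfies $0\le D\le\mu$, so $\ell\le0$. In $\Omega_c^+\cap B$, the function $D$ is subharmonic. It vanishes on the upper arc, where $h_c=F_R\ge h$. On the real segment, $\partial_vD\ge-\mu$.

Since $\phi<\pi/2$, we can choose $C$ so large that $\mu(-Cx-2v)$ dominates $D$ on the upper arc and on $\partial B\cap\Omega_c^+$. The difference $D-\mu(-Cx-2v)$ has positive $v$-derivative on the real segment. By the maximum principle it is non-positive. With \eqref{edge} we obtain
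\[
c|\ell|^3\le\pi\nu_c((\ell,0))=D(\ell)\le C\mu|\ell| .
\]
Thus $\ell^2\le C\mu$, and $\kappa\asymp\mu$.

\paragraph{The exponent $\theta_2$.}
Let $\mu=0$ and $y_0=y_c+\delta$ with $\delta\ne0$. Then $\ell\ne0$ and $\kappa=\lambda\ell^2$. Form $D$ as in \eqref{Ddef} from this solution and the critical one. By \eqref{Ddef}, $\ell$ and $\delta$ have opposite signs.

Fix a small $\epsilon>0$. By Lemma~\ref{lemN}, we can choose $B$ and $K\ge1$ so that, inside $B$ and for small $\delta$, both domains contain $\Sigma_{\phi-\epsilon}-K|\ell|$ and are contained in $\Sigma_{\phi+\epsilon}+K|\ell|$. Outside the latter sector, both height functions equal $F_R$, so $D=0$.

\emph{Size of $D$ on $\partial B$.} We claim that
\begin{equation}\label{macro}
D\le C|\delta|\ \text{ on }\partial B,\qquad D\ge c|\delta|\ \text{ on }\partial B\cap\Sigma_{\phi-2\epsilon}.
\end{equation}
Apply Lemma~\ref{lemC} to the untranslated solutions. It gives $|h-h_c|\le C|\delta|$. If $\delta>0$, then $\supp\nu\subset[0,y_c+\delta]$, and on this interval $V_c'\le V'+\lambda\delta^2$. So $h\ge h_c-\lambda\delta^2$. If $\delta<0$, then $V'\le V_c'+\lambda\delta^2$ on $[0,y_c]$, so $h\le h_c+\lambda\delta^2$. The translation adds the increment $h_c(y+\delta)-h_c(y)$ to $h-h_c$. This increment is $O(\delta)$ on $\partial B$ and has the sign of $\delta$. On the smaller arc its modulus is at least $c|\delta|$, because $\partial_xh_c=\Im E_c$ is bounded below there. This proves \eqref{macro}.

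\emph{Size of $D$ at the scale $|\ell|$.} We claim that
\begin{equation}\label{micro}
D(-2K|\ell|)\le C|\ell|^3,\qquad\sup_{|y|\le2|\ell|}D\ge c|\ell|^3 .
\end{equation}
The first bound follows from Lemma~\ref{lemN}. If $\ell<0$, the second follows from $D(\ell)=\pi\nu_c((\ell,0))$. If $\ell>0$, then $\partial_vD=U_c'=\lambda x^2$ on $(0,\ell)$. So the measure $\Delta D$ gives mass at least $2\lambda\ell^3/3$ to the disc $|y|\le\ell$. Since $D(0)\ge0$, Jensen's formula gives the second bound.

\emph{Propagation.} By \eqref{Dprop}, \eqref{macro} and the maximum principle,
\begin{align*}
D(y)&\le C|\delta|\,H_{\phi+2\epsilon}(y-K|\ell|)&&\text{in }B\cap(\Sigma_{\phi+\epsilon}+K|\ell|),\\
D(y)&\ge c|\delta|\,H_{\phi-2\epsilon}(y+K|\ell|)&&\text{in }B\cap(\Sigma_{\phi-2\epsilon}-K|\ell|).
\end{align*}
Together with \eqref{micro}, this gives
\[
c\,|\ell|^{3-\frac\pi{2(\phi+2\epsilon)}}\le|\delta|\le C\,|\ell|^{3-\frac\pi{2(\phi-2\epsilon)}} .
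\]
Since $\epsilon$ is arbitrary, $|\delta|=\kappa^{3/2-\pi/4\phi+o(1)}$. This is the exponent $\theta_2$ of \eqref{thetas}.

\paragraph{The susceptibility.}
By Lemma~\ref{lemN}, the estimates \eqref{est} hold uniformly along both paths, and $q\ge c\sqrt\kappa$ on the support. The second form of \eqref{T} gives $T(0,y)\asymp\Xi(q^2)q^{-3}$ for $q\le1$, and $T(0,y)\le C$ for $q\ge1$. Sum \eqref{G} over dyadic ranges of $q$, using Lemma~\ref{lemN} and the last bound in \eqref{est}. The result is $\chi\asymp\Xi(\kappa)^2\kappa^{-3/2}$. Lemma~\ref{lemN} also gives $\Xi(\kappa)=\kappa^{\phi/\pi+o(1)}$. Hence $\chi=\kappa^{-1+\eta+o(1)}$, and Theorem~\ref{thm3} is proved.\qed

\section{Conclusion and outlook}\label{secConc}

On a Wigner background and at $N=\infty$, the relational theory has a line of interacting infrared fixed points. In the sextic theory, reaching one requires tuning both the mass and the quartic coupling, and the sextic coupling labels the limit. A single angle, the opening of the spectral domain at its tip, determines $\eta$ and $\theta_2$. The value $1/2$ appears as the limit of $\theta_2$ when $u_6\to0$, where it is the canonical dimension of the quartic coupling.

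The following questions are not settled here.
\begin{enumerate}
\item \textbf{The ends of the line.} We have not determined the scaling of $G$ at $g_R=2$, nor at critical points of higher degree with $g_R=0$. We have not studied the approach to the line from $\mu<0$.
\item \textbf{Other backgrounds.} The limiting boundary conditions in Section~\ref{secIR} involve only the square-root edge of $\rho$. Our proofs also use global properties of \eqref{wigner}, so they do not cover the self-consistent backgrounds of \cite{LS}.
\item \textbf{Finite $N$.} We take $N\to\infty$ first. Whether the line survives $1/N$ corrections, and what happens at momenta of order $N^{-2/3}$, remain open.
\end{enumerate}

\appendix

\section{Ward identities: proof of Proposition~\ref{propW}}\label{appW}

\paragraph{The limiting identities.}
Along a subsequence, the normalized traces of words in $P$ and $M$ converge jointly in law. The limit is a random tracial state $\tau$ in which $P$ and $M$ are bounded. We work in the von Neumann algebra that they generate.

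Let $F$ be a product of polynomials in $P$ and polynomials $b_l$ in $M$. For each $l$ write $F=A_lb_lB_l$. Then, almost surely,
\begin{equation}\label{ward}
\tau(F[P,Y])=\sum_l\big(\tau(A_lb_l)\,\tau(B_l)-\tau(A_l)\,\tau(b_lB_l)\big).
\end{equation}
To see this, let $\mathcal W_N$ be the difference of the two sides with $\tr$ in place of $\tau$. Integrate $F_{ij}\overline{\mathcal W_N}$ by parts on the unitary group, along the variation $\delta M=[e_{ij},M]$, where $e_{ij}$ is a matrix unit. Summing over $i,j$ gives $\mathbb E|\mathcal W_N|^2=O(N^{-2})$. This almost sure form of the loop equations is used in \cite{GMS}.

By continuity in each factor, \eqref{ward} extends to bounded Borel functions of $P$ and of $M$. The sum over all factors of $F$ telescopes to zero. So for words in $P$ and $Y$, the identity is symmetric under $P\leftrightarrow Y$.

\paragraph{The diagonal part of $Y$.}
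Let $Q_\alpha$ be the spectral projections of $P$ for the $n$th dyadic partition, and put $Y_n=\sum_\alpha Q_\alpha YQ_\alpha$. Then $Y_n$ converges in $L^2(\tau)$ to the projection $Y_\infty$ of $Y$ on the commutant of $P$.

Apply \eqref{ward} to $F=AYB$, where $A$ and $B$ are polynomials in $P$ and $Y_n$. In a term coming from a factor $Y$ inside $Y_n$, both traces contain the same $Q_\alpha$. These terms total $O(\sum_\alpha\tau(Q_\alpha)^2)$, which tends to zero because $\rho$ has no atoms. So, for functions $A,B$ of the commuting pair $(P,Y_\infty)$,
\[
\tau(AYB[P,Y])=\tau(AY_\infty)\tau(B)-\tau(A)\tau(Y_\infty B).
\]
Let $\gamma(\dd p,\dd z)$ be the joint law of this pair. Let $\mathsf K$ be the positive measure defined by $\tau(AYBY)=\int A(p,z)B(p',z')\,\dd\mathsf K$. The identity says that $(p'-p)\mathsf K=(z-z')\,\gamma\otimes\gamma$. Thus $(p'-p)(z-z')\ge0$ on the support of $\gamma\otimes\gamma$. Since $\rho$ has no atoms, $Y_\infty=W(P)$ for a bounded non-increasing function $W$.

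For a bounded function $b$, let $\varphi_b(P)$ be the conditional expectation of $b(Y)$ given $P$. Define a finite measure $\mathsf K_b$ by
\[
\tau(A(P)\,b(Y)\,B(P)\,Y)=\int A(p)B(p')\,\dd\mathsf K_b .
\]
By \eqref{ward}, $(p'-p)\mathsf K_b=(\varphi_b(p)-\varphi_b(p'))\,\rho\otimes\rho$. Since $Y_\infty=W(P)$, the part of $\mathsf K_b$ on the diagonal is $W\varphi_b\,\rho$. Taking the first marginal gives
\begin{equation}\label{lax}
\varphi_{yb}(p)=W(p)\varphi_b(p)-\int\frac{\varphi_b(p)-\varphi_b(p')}{p-p'}\,\rho(\dd p'),
\end{equation}
with absolute convergence for almost every $p$. Because $\nu$ has no atoms, the same statements hold with $(P,\rho)$ and $(Y,\nu)$ exchanged. We write $\widetilde W$ for the counterpart of $W$.

\paragraph{$W$ depends only on $\nu$.}
Let
\[
I_N(P,Y)=N^{-2}\log\int e^{-N\Tr P\mathbf UY\mathbf U^\dagger}\,\dd\mathbf U .
\]
This function is $\|P\|$-Lipschitz in the spectral law of $Y$ for the Wasserstein distance $d_1$. It converges when the two spectral laws converge with bounded supports \cite{GZ}. By the Lipschitz bound, convergence of the law of $Y$ in $d_1$ suffices.

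We need the differentiability of the limit, which is studied in \cite{BGH}. Here is a direct argument. By the HCIZ formula, for ordered $p_i$,
\[
e^{N^2I_N}\,e^{-\frac N2\sum p_i^2}\pr_{i<j}(p_j-p_i)
\]
is proportional to a Dirichlet heat kernel of the Weyl chamber. The chamber is convex, so this function of $(p_i)$ is log-concave \cite{BL}. For a polynomial $f$ and small $\epsilon$, it follows that
\[
0\le\partial_\epsilon^2I_N(P+\epsilon f(P),Y)\le C_f .
\]
Coinciding eigenvalues are covered by continuity. At $\epsilon=0$, the first derivative is $-\mathbb E\tr f(P)Y$ and the second is $N^2\operatorname{Var}\tr f(P)Y$. So $\tr f(P)Y$ converges in probability to a number $\int fW\dd\rho$ that depends only on $\nu$, and continuously so.

Weak convergence of uniformly bounded monotone functions implies convergence almost everywhere. Since $\vartheta$ is Lipschitz in $X(p)$, with the integrable constant $1/\pi\rho(p)$, statement (4) follows.

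\paragraph{Solution of the identities.}
We use Carleman's method, as in \cite{GW}. Write $\mathcal H\alpha(p)=\fint\alpha(\dd p')/(p-p')$, so that $\mathcal H\rho=(p-2)/2$ on $[0,4]$.

Let $\varpi_y$ be the conditional law of $P$ given $Y=y$. Integrate \eqref{lax} against $\rho(p)/(x-p)$ and use the antisymmetry of $\mathcal H$. Since $b$ is arbitrary, for $\nu$-almost every $y$,
\[
\int\frac{y-W(p)+2\mathcal H\rho(p)}{x-p}\,\varpi_y(\dd p)=g_\rho(x)\,g_{\varpi_y}(x).
\]
The imaginary part at $x=p+i0$ says that $g_{\varpi_y}(p+i0)\,(y-X(p)+i\pi\rho(p))$ is real, for almost every $p$. So the boundary argument of $g_{\varpi_y}$ is $-\vartheta(p,y)$ on $(0,4)$. It is $-\pi$ on $(-\infty,0)$ and $0$ on $(4,\infty)$. The exponential representation of Herglotz functions gives \eqref{overlap}. The coefficient of $x^{-2}$ gives the mean. This proves (1).

For large $y>0$, take $b(y')=1/(y-y')$. Then \eqref{lax} reads $(y-X)\varphi_b=1+\mathcal H(\varphi_b\rho)$. So $1+g_{\varphi_b\rho}$ has boundary values $\varphi_b\,(y-X-i\pi\rho)$ on $(0,4)$. It is positive on the rest of the real axis, because $0<\varphi_b<1$. Hence
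\[
1+g_{\varphi_b\rho}(x)=\exp\left(\frac1\pi\int_0^4\frac{\vartheta(p,y)}{x-p}\,\dd p\right).
\]
The coefficient of $1/x$ is statement (2).

\paragraph{The two-point function.}
Let $R=(P+\xi)^{-1}$ with $\xi>0$. Let $R'$ be a bounded function of $P$, and let $b_1,b_2$ be bounded functions of $M$. Apply \eqref{ward} to $F=Rb_1R'b_2R$ and use $R[P,Y]R=[Y,R]$. Two of the four terms cancel, and we obtain an identity of the kind satisfied by the mixed traces of \cite{EO}:
\begin{equation}\label{mixed}
\tau(b_1R'b_2[Y,R])=\tau(Rb_1)\,\tau(RR'b_2)-\tau(RR'b_1)\,\tau(Rb_2).
\end{equation}

Put $\Psi_n(y)=\int(p+\xi)^{-n}\varpi_y(\dd p)$. For even $b_1,b_2$, the expression $\tau(b_1Rb_2R)$ defines a positive measure in two spectral variables $y,y'$ of $Y$, of total mass $\int\Psi_2\,\dd\nu$. By \eqref{mixed}, off the diagonal it has the density
\[
j(y,y')=\frac{\Psi_2(y)\Psi_1(y')-\Psi_1(y)\Psi_2(y')}{y-y'}
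\]
with respect to $\nu\otimes\nu$. The exchanged form of \eqref{lax} gives, for $n=1,2$,
\[
\Psi_{n-1}(y)=(\xi+\widetilde W(y))\Psi_n(y)-\int\frac{\Psi_n(y)-\Psi_n(y')}{y-y'}\,\nu(\dd y').
\]
Eliminating $\widetilde W$ gives $\int j(y,y')\,\nu(\dd y')=\Psi_2(y)-\Psi_1(y)^2$. So the diagonal has mass $\int\Psi_1^2\,\dd\nu$.

That mass is also the squared $L^2$ norm of the projection of $R$ on the commutant of $Y$. The further projection on functions of $Y$ is $\Psi_1(Y)$, which has the same norm. The two projections are therefore equal. By density, for every continuous $f$, the projection of $f(P)$ on the commutant of $Y$ is the function $y\mapsto\varpi_y(f)$ of $Y$.

Suppose now that the law of $M$ is symmetric. It follows that $\tau(f(P)b_1)=0$ for odd $b_1$, so the right side of \eqref{mixed} vanishes for such $b_1$. With $b_1=Me^{-itY}$ and $b_2=e^{itY}M$, this says that $\tau(Me^{-itY}R'e^{itY}MR)$ does not depend on $t$. Averaging over $t$ replaces $R'$ by its projection on the commutant of $Y$. By density again, this proves (3).\qed

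\section{The eigenvalue problem: proof of Proposition~\ref{propE}}\label{appE}

The Schwinger--Dyson equation for $\delta M=M^{2k+1}$ and H\"older's inequality give
\[
2\,\mathbb E\tr\big((P+V'(Y))Y^{k+1}\big)\le(2k+1)\,\mathbb E\tr Y^k .
\]
Since $P\ge0$ and $V'\to+\infty$, the moments are bounded.

The eigenvalues of $M$ form the log-gas with potential $V(x^2)$, tilted by $e^{N^2I_N}$. The tilt satisfies $-C\tr Y\le I_N\le0$. It converges uniformly to a weakly continuous limit on each set $\{\tr Y^2\le K\}$. Since $\deg V\ge2$, the large deviation principle of \cite{BG} and Varadhan's lemma apply. So the spectral law of $M$ concentrates on the minimizers of the tilted rate function.

For a given law $\nu$ of $Y$, strict convexity shows that the logarithmic energy of the law of $M$ is minimal only for the symmetric lift. Its value is then half the energy of $\nu$. So the minimizers are symmetric, and their images minimize
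\[
J(\nu)=\int V\dd\nu-\frac12\iint\log|y-y'|\,\dd\nu\,\dd\nu-I(\nu).
\]
Here $I=\lim I_N$ is non-positive and $4$-Lipschitz for $d_1$.

Let $\nu$ be a minimizer. Suppose that it charges $(K,\infty)$, and let $\nu_K$ be its normalized restriction to this set. Vary $\nu$ in the direction $\nu-\nu_K$ and use $\log|y-y'|\le y+y'$. This gives
\[
\int(V-5y)\,\dd\nu_K\le2J(\nu)-\int(V-5y)\,\dd\nu .
\]
The right side is bounded above, locally uniformly in $V$. Hence $K$ is bounded in the same sense.

It remains to differentiate $I$. Let $\nu_0,\nu_1$ be atomless and compactly supported, and let $\mathsf t$ be the monotone map from $\nu_0$ to $\nu_1$. Since $I_N$ is convex in $Y$, Proposition~\ref{propW}(1) gives
\[
I(\nu_1)-I(\nu_0)\ge-\int(\mathsf t(y)-y)\,\A_{\nu_0}(y)\,\nu_0(\dd y).
\]
This is obtained first for polynomial maps, and then for $\mathsf t$ by approximation in $L^1(\nu_0)$. Apply it in both directions to short steps of the displacement interpolation between $\nu_0$ and $\nu_1$. By Proposition~\ref{propW}(4), as $\nu_1\to\nu_0$ with bounded supports,
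\[
I(\nu_1)-I(\nu_0)=-\int\Big(\int_0^y\A_{\nu_0}\Big)(\nu_1-\nu_0)(\dd y)+o\big(d_1(\nu_0,\nu_1)\big).
\]

Take $\nu_0=\nu$ and $\nu_1=\nu+\epsilon(\nu'-\nu)$, with $\nu'$ compactly supported and of finite energy. Then $\int U\,\dd(\nu'-\nu)\ge0$. So $\nu$ is the equilibrium measure of $[0,\infty)$ in the continuous field $V+\int_0^y\A_\nu$. Its logarithmic potential is continuous and satisfies the Frostman conditions \cite[Chapter~I]{ST}. These say that $\nu$ is a solution.\qed

\begin{thebibliography}{99}\small
\bibitem{LS} V.~Lahoche and D.~Ousmane Samary, \emph{Functional renormalization for random matrix theory: The relational background field method}, arXiv:2609.21031.
\bibitem{LS24} V.~Lahoche and D.~Ousmane Samary, \emph{Functional renormalization group for ``$p=2$'' like glassy matrices in the planar approximation} I, II, Nucl. Phys. B 1005 (2024) 116582 and 1006 (2024) 116627.
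\bibitem{DGMR} M.~Disertori, R.~Gurau, J.~Magnen and V.~Rivasseau, \emph{Vanishing of beta function of non commutative $\Phi^4_4$ theory to all orders}, Phys. Lett. B 649 (2007) 95.
\bibitem{GW} H.~Grosse and R.~Wulkenhaar, \emph{Self-dual noncommutative $\phi^4$-theory in four dimensions is a non-perturbatively solvable and non-trivial quantum field theory}, Commun. Math. Phys. 329 (2014) 1069.
\bibitem{PW} E.~Panzer and R.~Wulkenhaar, \emph{Lambert-W solves the noncommutative $\Phi^4$-model}, Commun. Math. Phys. 374 (2020) 1935.
\bibitem{GHW1} H.~Grosse, A.~Hock and R.~Wulkenhaar, \emph{Solution of all quartic matrix models}, arXiv:1906.04600.
\bibitem{HLW} A.~Hock, J.~Lindner and R.~Wulkenhaar, \emph{Universal $x$-$y$ duality in equivariant topological recursion and quartic Kontsevich model}, arXiv:2611.08018.
\bibitem{Curv} \emph{Noncommutative curvature and phase structure: an exactly solvable quartic matrix model}, arXiv:2612.35490.
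\bibitem{GHW2} H.~Grosse, A.~Hock and R.~Wulkenhaar, \emph{Solution of the self-dual $\Phi^4$ QFT-model on four-dimensional Moyal space}, arXiv:1908.04543.
\bibitem{BMB} W.~A.~Bardeen, M.~Moshe and M.~Bander, \emph{Spontaneous breaking of scale invariance and the ultraviolet fixed point in $O(N)$-symmetric $(\varphi^6_3)$ theory}, Phys. Rev. Lett. 52 (1984) 1188.
\bibitem{LSR} V.~Lahoche, D.~Ousmane Samary and P.~Radpay, \emph{Relational background field formulation of discrete quantum gravity models: The case of $O(N)$ vector models in zero dimensions}, arXiv:2609.28032.
\bibitem{GZ} A.~Guionnet and O.~Zeitouni, \emph{Large deviations asymptotics for spherical integrals}, J. Funct. Anal. 188 (2002) 461; addendum, 216 (2004) 230.
\bibitem{Mat} A.~Matytsin, \emph{On the large-$N$ limit of the Itzykson--Zuber integral}, Nucl. Phys. B 411 (1994) 805.
\bibitem{Gui} A.~Guionnet, \emph{First order asymptotics of matrix integrals; a rigorous approach towards the understanding of matrix models}, Commun. Math. Phys. 244 (2004) 527.
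\bibitem{DKM} P.~Deift, T.~Kriecherbauer and K.~T.-R.~McLaughlin, \emph{New results on the equilibrium measure for logarithmic potentials in the presence of an external field}, J. Approx. Theory 95 (1998) 388.
\bibitem{GMS} A.~Guionnet and \'E.~Maurel-Segala, \emph{Matrix models at low temperature}, arXiv:2210.05239.
\bibitem{BGH} S.~Belinschi, A.~Guionnet and J.~Huang, \emph{Large deviation principles via spherical integrals}, Probab. Math. Phys. 3 (2022) 543.
\bibitem{BL} H.~J.~Brascamp and E.~H.~Lieb, \emph{On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation}, J. Funct. Anal. 22 (1976) 366.
\bibitem{EO} B.~Eynard and N.~Orantin, \emph{Mixed correlation functions in the 2-matrix model, and the Bethe ansatz}, JHEP 08 (2005) 028.
\bibitem{BG} G.~Ben Arous and A.~Guionnet, \emph{Large deviations for Wigner's law and Voiculescu's non-commutative entropy}, Probab. Theory Relat. Fields 108 (1997) 517.
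\bibitem{ST} E.~B.~Saff and V.~Totik, \emph{Logarithmic Potentials with External Fields}, Springer, 1997.
\end{thebibliography}

\end{document}
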